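\documentclass[11pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,cite}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{\Large\bf Optimal control of quantum systems in fermion fields:\\ doubly exponential large deviations and risk-sensitive costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14cm}{\bf Abstract }
We study quantum stochastic control systems driven by one fermion Brownian motion. The coefficients are smooth Lipschitz noncommutative functions, the noise coefficient is affine or bounded, and an operator-valued control enters the drift. The $L^p$-norm of a state with bounded initial value grows at most like a power of $p$, and at most like $\log p$ if all coefficients are bounded. Both rates are attained, and we compute the power for uncontrolled linear systems. For closed-loop systems with noise of size $\ep$, we prove a Freidlin--Wentzell theorem on the scale $\exp(-\exp(I/\ep^2))$, where $I$ is $\pi$ times the least amplitude of a disturbance in an explicit ordinary differential equation. For the $L^p$-cost with $p=e^{\lambda/\ep^2}$ and a scalar initial state, the optimal cost is asymptotically at most the value of a differential game whose disturbance is bounded by $\lambda/\pi$. Equality holds for affine problems and for a class of nonlinear problems with one observable. An example shows that noncommuting controls can do strictly better than the game.
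\end{minipage}
\end{center}

\section{Introduction}\label{Intro}

Let $\Lambda(\mathscr H)$ be the anti-symmetric Fock space over $\mathscr H=L^2(\R)$, with vacuum $\Omega$ and creation operators $C(g)$. For real $g$, the field $\Psi(g):=C(g)+C(g)^*$ is bounded and self-adjoint, and
\begin{equation}\label{CAR}
\Psi(g)\Psi(g')+\Psi(g')\Psi(g)=2\langle g,g'\rangle .
\end{equation}
Write $\Cl_\Delta$ for the von Neumann algebra generated by the fields supported in an interval $\Delta$, and put $\Cl:=\Cl_\R$, $\Cl_t:=\Cl_{(-\infty,t]}$. The vacuum state $m$ is a faithful normal trace on $\Cl$, and $L^p(\Cl)$ denotes the associated noncommutative $L^p$-space. The fermion Brownian motion is
\[
W(t):=\Psi(\chi_{[0,t]}),\qquad t\ge0 .
\]
The negative half-line only provides room for initial conditions.

Stochastic calculus for fermions goes back to Barnett, Streater and Wilde \cite{BSW1,BSW2} and to Applebaum and Hudson \cite{AH}. Pisier and Xu \cite{PX} extended the It\^o--Clifford integral to $L^p(\Cl)$, $1<p<\infty$. Recently, Jekel, Kemp and Nikitopoulos \cite{JKN} solved quantum stochastic differential equations (QSDEs) driven by $q$-Brownian motion, $-1\le q<1$, in $L^p$ for $2\le p<\infty$. For $|q|<1$ there are also theories within bounded operators; see Biane and Speicher \cite{BiSp}, Deya and Schott \cite{DS}, and Chandra, Hairer and Peev \cite{CHP}. The fermion case $q=-1$ is different: the noise is bounded, but its second chaos contains unbounded operators.

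We consider $n$ observables $x=(x_1,\dots,x_n)$ governed by the controlled QSDE
\begin{equation}\label{QSDE}
\left\{
\begin{aligned}
dx(t)&=D(x(t),u(t))\,dt+\ep F(x(t))\,dW(t)+\ep\, dW(t)\,F(x(t))^*,\quad \textrm{in }(0,T],\\
x(0)&=x_0,
\end{aligned}
\right.
\end{equation}
where $0<\ep\le1$ and adjoints are taken componentwise. An equation with general noise terms $F\,dW+dW\,G$ takes this form when the state is split into real and imaginary parts. Let $U$ be the set of $d$-tuples of even self-adjoint contractions in $\Cl$, with the $L^2$-metric, and let
\[
\mathcal U(0,T):=\{u:[0,T]\to U;\ u(\cdot)\textrm{ is measurable and adapted to }\{\Cl_t\}\}.
\]
The values of a control need not commute with each other or with the state. The cost functional is
\begin{equation}\label{cost}
\mathcal J_{\ep,p}(u(\cdot)):=\|h(x(T))\|_p=m\big(|h(x(T))|^p\big)^{1/p}.
\end{equation}
For $h=e^{g}$ this is equivalent to the risk-sensitive criterion $m(e^{pg(x(T))})$, so $p$ measures the aversion to rare bad outcomes.

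\medskip\noindent
\textbf{Problem (RSC).} Determine $\inf_{u(\cdot)\in\mathcal U(0,T)}\mathcal J_{\ep,p}(u(\cdot))$ as $\ep\to0$ and $p\to\infty$, and find asymptotically optimal controls.
\medskip

Quantum feedback with numerical controls was treated by dynamic programming by Gough, Belavkin and Smolyanov \cite{GBS}, and for risk-sensitive costs by James \cite{J05}. Our starting point is the work of Wang and Wang \cite{WW1,WW2}. They formulated control problems in fermion fields with adapted operator-valued controls, and studied necessary conditions of Pontryagin type in $L^p(\Cl)$ for a fixed finite $p$. Control problems in free probability are considered in \cite{GJNP,SW}. Necessary conditions leave open what the optimal cost is, and whether operator-valued controls achieve more than classical ones. Moreover, the state estimate in \cite[Lemma 3.1]{WW1} combines the Burkholder--Gundy and Gronwall inequalities, which gives constants that grow at least exponentially in $p$.

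For ordinary Brownian motion the answer to Problem (RSC) is well known. Deviations have probability $\exp(-I/\ep^2)$, where $I$ is the least \emph{energy} of a disturbance acting along the diffusion coefficient \cite{FW}. The critical regime is $p\sim\ep^{-2}$, and there the control problem converges to the differential game of $H^\infty$ control, as shown by Fleming and McEneaney \cite{FM} and James \cite{J92}.

We show that in fermion fields the scale, the direction and the cost of a deviation are all different. The relevant deterministic system is
\begin{equation}\label{skeleton}
\dot y=D(y,u)+a(t)B(y),\qquad B=4\,(\mathrm{Re}\,F\cdot\nabla)\,\mathrm{Im}\,F\quad\textrm{on }\R^n,
\end{equation}
and a disturbance $a(\cdot)$ is charged for its \emph{amplitude}. Throughout, $D$ and $h$ are smooth Lipschitz noncommutative functions, and $F$ is affine, or smooth and bounded (Assumption \ref{A}). The results are as follows.
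\begin{enumerate}
\item For bounded $x_0$, $\|x(t)\|_p$ grows at most polynomially in $p$, uniformly in the control. If $D$ and $F$ are bounded, it is $O(\log p)$, so the tails are doubly exponential. Nevertheless, the solution is not continuous in operator norm if $B(x_0)\neq0$ (Theorem \ref{growth}).
\item If $D$ does not depend on $u$ and $x_0$ is bounded, the spectral distribution of an observable $h(x(T))$ satisfies a large deviation principle on the scale $\exp(-\exp(I/\ep^2))$. The rate $I$ is the infimum of $\pi\|a\|_{L^\infty}$ over the disturbances that produce the deviation (Theorem \ref{LDP}).
\item For uncontrolled linear systems with $\ep=1$, the largest value of $\|x(T)\|_p$ over unit vectors $x_0\in\R^n$ is $p^{\gamma T/\pi+o(1)}$, with an explicit $\gamma$ (Theorem \ref{linear}).
\item For $p=e^{\lambda/\ep^2}$ and $x_0\in\R^n$, explicit commuting controls asymptotically attain the value of the game \eqref{skeleton} with $|a|\le\lambda/\pi$. They are asymptotically optimal in all of $\mathcal U(0,T)$ if $D,F,h$ are affine, or if $n=d=1$ and $D(x,u)=b(x)+c(x)uc(x)$ (Theorem \ref{game}). For another system, noncommuting controls beat the game by a factor that tends to infinity with $T$ (Theorem \ref{advantage}).
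\end{enumerate}
To our knowledge, no large deviation principle or risk-sensitive limit was known for \eqref{QSDE}. The proofs rest on three ideas.
\begin{itemize}
\item Since $\|\ep W(t)\|_\infty=\ep\sqrt t$, the noise itself cannot deviate. Deviations are carried by the area $i\int W\,dW$, which is distributed as a harmonic series with random signs. An $L^p$-norm can align about $p$ of these signs, and this gives $\pi^{-1}\log p$.
\item We use the Burkholder--Gundy inequality only qualitatively. The estimates come from a dyadic sewing argument borrowed from rough path theory \cite{Da,Gu}; for noncommutative rough paths see \cite{CD,DS,CHP}, and for classical large deviations by rough paths see \cite{LQZ}. Here the area is unbounded. The argument still closes in a single $L^p$-space, because the increments of $W$ are multiples of unitaries and the area is independent of the past.
\item Areas over disjoint intervals commute with each other and with the past. Hence \eqref{QSDE} can be replaced, uniformly over all controls, by a recursion driven by bounded classical random variables.
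\end{itemize}

Section \ref{Pre} fixes notation and computes the law of the area. Section \ref{Est} contains the estimates for the state. Large deviations are proved in Section \ref{Dev}, and Problem (RSC) is treated in Section \ref{Con}.

\section{Preliminaries}\label{Pre}

For a tuple $x=(x_1,\dots,x_n)$ put $|x|:=(\sum_jx_j^*x_j)^{1/2}$ and $\|x\|_p:=\||x|\|_p$. This is the $L^p$-norm of a column matrix. It lies between $\max_j\|x_j\|_p$ and $\sum_j\|x_j\|_p$, scalar matrices act on it with their operator norm, and conditional expectations are contractive. Let $X^p$ and $X^p_t$ be the spaces of self-adjoint $n$-tuples in $L^p(\Cl)$ and $L^p(\Cl_t)$. Unless stated otherwise, $2\le p<\infty$.

The grading automorphism $\Upsilon$ is determined by $\Upsilon\Psi(g)=-\Psi(g)$. The even and odd parts of $x$ are $x_e:=\frac12(x+\Upsilon x)$ and $x_o:=\frac12(x-\Upsilon x)$. We call $w=\Psi(g)$ a \emph{field after time $s$} if $g$ is real and supported in $[s,\infty)$. By \eqref{CAR},
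\begin{equation}\label{field}
wv=\Upsilon(v)w,\qquad \|vw\|_p=\|v\|_p\|w\|_\infty,\qquad v\in L^p(\Cl_s)^n .
\end{equation}
The trace factorizes on products of elements of $\Cl_s$ and $\Cl_{[s,\infty)}$, and the even part of either algebra commutes with the other algebra. Thus $\Cl_s$ and the even part of $\Cl_{[s,\infty)}$ generate their tensor product, and
\begin{equation}\label{tensor}
\|vz\|_p=\|v\|_p\|z\|_p,\qquad v\in L^p(\Cl_s)^n,\quad z\in L^p(\Cl_{[s,\infty)})\textrm{ even}.
\end{equation}

\begin{lem}[\cite{PX}; see {\cite[Lemma 2.1]{WW1}}]\label{BG}
For each $p\in[2,\infty)$ there is $\cC_p$ such that, for adapted $f\in L^2(s,t;L^p(\Cl))$,
\[
\Big\|\int_s^tf(r)\,dW(r)\Big\|_p\le\cC_p\Big(\int_s^t\|f(r)\|_p^2\,dr\Big)^{1/2}.
\]
\end{lem}

\begin{defn}
For $0\le s\le t$ put $W_{st}:=W(t)-W(s)$. The \emph{area} of $W$ on $[s,t]$ is
\[
A_{st}:=i\int_s^tW_{sr}\,dW(r),\qquad A:=A_{01}.
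\]
\end{defn}

The area is an even element of $L^p(\Cl_{[s,t]})$, and
\begin{equation}\label{Chen}
A_{st}=A_{sr}+A_{rt}+iW_{sr}W_{rt},\qquad s\le r\le t .
\end{equation}
The orthogonal map $g\mapsto\ep g(s+\ep^2\,\cdot)$, $\ep>0$, induces a trace-preserving automorphism of $\Cl$ under which
\begin{equation}\label{scaling}
\Cl_{s+\ep^2t}\longmapsto\Cl_t,\qquad W_{s,s+\ep^2t}\longmapsto\ep W(t).
\end{equation}
In particular, $A_{st}$ has the distribution of $(t-s)A$. The next lemma combines the usual diagonalization of a quadratic fermion operator with the usual splitting of a Rademacher sum (cf.\ \cite{MS}).

\begin{lem}\label{area}
There is a real orthonormal system $f_1,g_1,f_2,g_2,\dots$ in $L^2(0,1)$ such that
\begin{equation}\label{series}
A=\sum_{k\ge1}\frac{2\rho_k}{\pi(2k-1)},\qquad\rho_k:=i\Psi(f_k)\Psi(g_k).
\end{equation}
The $\rho_k$ commute and are independent symmetric signs. With an absolute constant $\cC$,
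\begin{gather}
\big\|(|A|-\pi^{-1}\log p)_+\big\|_p\le\cC,\qquad p\ge2,\label{upper}\\
m\big(\chi_{[r-2,r+2]}(A)\big)\ge2^{-1-e^{\pi|r|}},\qquad r\in\R.\label{lower}
\end{gather}
Consequently, $\|A\|_p/\log p\to1/\pi$ as $p\to\infty$.
\end{lem}

\begin{proof}
The map $I_2(f\otimes g):=\frac12[\Psi(f),\Psi(g)]$ extends to a bounded linear map from real kernels in $L^2([0,1]^2)$ to $L^2(\Cl)$, and it vanishes on symmetric kernels. Riemann sums show that
\[
A=iI_2(\chi_{\{s<t\}})=iI_2\big(\tfrac12\,\mathrm{sgn}(t-s)\big).
\]
Put $\omega_k=(2k-1)\pi$, $f_k(t)=\sqrt2\cos\omega_kt$ and $g_k(t)=\sqrt2\sin\omega_kt$. These functions are orthonormal in $L^2(0,1)$, and the Fourier series of the square wave gives
\[
\tfrac12\,\mathrm{sgn}(t-s)=\sum_k\frac{2\sin\omega_k(t-s)}{\omega_k}=\sum_k\frac{f_k(s)g_k(t)-g_k(s)f_k(t)}{\omega_k}.
\]
This proves \eqref{series}. By \eqref{CAR}, the $\rho_k$ are commuting self-adjoint unitaries, and every nonempty product of distinct ones has trace zero. So they are independent symmetric signs.

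Let $c_k=2/\omega_k$ and $H_M=c_1+\dots+c_M$. Then $\sum_kc_k^2=1/2$, and for $M\ge1$,
\[
\log(2M+1)\le\pi H_M\le2+\log(2M-1),\qquad\sum_{k>M}c_k^2\le1/M .
\]
Take $M=\lceil p\rceil$. The first $M$ terms of \eqref{series} are bounded by $\pi^{-1}\log p+\cC$. By the Khintchine inequality, the rest has $L^p$-norm at most $\sqrt{p/M}\le1$. This is \eqref{upper}.

For \eqref{lower} we may assume $r\ge0$. Let $M\ge0$ be minimal with $H_M\ge r$. Then $M\le e^{\pi r}$ and $H_M-r\le1$. The first $M$ signs are all positive with probability $2^{-M}$. Independently, the rest of the series lies in $[-1,1]$ with probability at least $1/2$, by the Chebyshev inequality. This is \eqref{lower}.

The last assertion follows from \eqref{upper}, and from \eqref{lower} with $\pi r=\theta\log p$ and $\theta\uparrow1$.
\end{proof}

For the coefficients we use a multivariable form of the Fourier class familiar from free stochastic calculus \cite{BiSp}.

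\begin{defn}\label{regular}
Let $\mathcal W$ be the $*$-algebra of finite sums of functions
\begin{equation}\label{Wiener}
f(z)=\int_{\R^k}e^{i\xi_1z_{j_1}}\cdots e^{i\xi_kz_{j_k}}\,\mu(d\xi),\qquad\int(1+|\xi|^2)\,|\mu|(d\xi)<\infty,
\end{equation}
of a self-adjoint tuple $z$, where $\mu$ is a complex measure. A map between self-adjoint tuples is \emph{regular} if it is built from real affine maps with scalar coefficients and self-adjoint elements of $\mathcal W$, by forming tuples and compositions finitely many times.
\end{defn}

The class $\mathcal W$ contains the constants and $\psi(z_j)$ for every Schwartz function $\psi$. Every Schwartz function on $\R^n$ is the restriction to scalars of an element of $\mathcal W$. Every noncommutative polynomial agrees with an element of $\mathcal W$ on a given operator-norm ball.

For $f$ as in \eqref{Wiener}, define
\[
\partial f(x,y)[v]:=\sum_{l=1}^k\int_{\R^k}\!\int_0^1 i\xi_l\,e^{i\xi_1x_{j_1}}\cdots e^{i\theta\xi_lx_{j_l}}\,v_{j_l}\,e^{i(1-\theta)\xi_ly_{j_l}}\cdots e^{i\xi_ky_{j_k}}\,d\theta\,\mu(d\xi).
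\]
The factors to the left of $v_{j_l}$ involve $x$, and those to the right involve $y$. Telescoping and the Duhamel formula give
\begin{gather}
f(x)-f(y)=\partial f(x,y)[x-y],\qquad\|\partial f(x,y)[v]\|_p\le\cC_f\|v\|_p,\label{Duh1}\\
\|\partial f(x,y)[v]-\partial f(x',y')[v]\|_p\le\cC_f\big(\|x-x'\|_p+\|y-y'\|_p\big)\|v\|_\infty,\label{Duh2}
\end{gather}
first for bounded tuples and then by approximation. The constant does not depend on $p\in[2,\infty]$. Hence regular maps are Lipschitz in $L^p$, uniformly in $p\in[2,\infty]$. They preserve adaptedness and send real scalars to real scalars. On bounded tuples they commute with unital $*$-homomorphisms.

\section{Estimates for the State Equation}\label{Est}

The following assumption is in force in the rest of the paper.

\begin{Assump}\label{A}
\begin{description}
\item[(A1)] The maps $(x,u)\mapsto D(x,u)$ and $x\mapsto h(x)$ are regular.
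\item[(A2)] Either all components of $F$ belong to $\mathcal W$, or $F(x)=Mx+c$ with $M\in M_n(\mathbb C)$ and $c\in\mathbb C^n$.
\end{description}
\end{Assump}

We speak of the \emph{bounded case} if all components of $D$ and $F$ belong to $\mathcal W$. In this section $\cC$ depends only on $n$, on $F$, and on the Lipschitz and growth bounds of $D$. Any further dependence is shown by a subscript. In particular, $\cC$ never depends on $p$, $\ep$ or $u(\cdot)$.

For affine $F$ put $\partial F(x,y)[v]:=Mv$. In both cases of \textbf{(A2)}, define
\begin{equation}\label{defB}
\sigma(x):=F(x)+\Upsilon F(x)^*,\qquad S(x):=\partial F(x,\Upsilon x)[\sigma(x)],\qquad B(x):=-i\big(S(x)-S(x)^*\big).
\end{equation}
By \eqref{field}, the state equation reads $dx=D(x,u)\,dt+\ep\sigma(x)\,dW$. The map $B$ sends $X_t^p$ into itself. On bounded tuples it commutes with unital $*$-homomorphisms that respect the grading. On $\R^n$ it is the vector field in \eqref{skeleton}, and on even commuting tuples it is the functional calculus of that vector field.

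\begin{lem}\label{coef}
The maps $\sigma$ and $B$ are Lipschitz in $L^p$, uniformly in $p\in[2,\infty]$. They are bounded in operator norm if the components of $F$ are in $\mathcal W$. For $x\in X_s^p$ and a field $w$ after time $s$, the tuple $\sigma(x)w$ is self-adjoint, and
\begin{equation}\label{Taylor}
\|\sigma(x+\sigma(x)w)-\sigma(x)-iB(x)w\|_p\le\cC\|w\|_\infty^2 .
\end{equation}
\end{lem}

\begin{proof}
The first two assertions follow from \eqref{Duh1} and \eqref{Duh2}; the affine case is immediate. By \eqref{field}, $\sigma(x)w=F(x)w+wF(x)^*$ is self-adjoint.

Moving $w$ to the right replaces $x$ by $\Upsilon x$ in every factor it passes. Therefore $\partial F(x,x)[\sigma(x)w]=S(x)w$. By \eqref{Duh1} and \eqref{Duh2},
\[
\|F(x+\sigma(x)w)-F(x)-S(x)w\|_p\le\cC\|w\|_\infty^2,
\]
and the left side is zero in the affine case. Since $\Upsilon(Sw)^*=-w\,\Upsilon(S)^*=-S^*w$, we obtain \eqref{Taylor}.
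\end{proof}

By Lemmas \ref{BG} and \ref{coef}, Picard iteration gives a unique continuous adapted $X^p$-valued solution of \eqref{QSDE} for every $x_0\in X^p_0$ and $u(\cdot)\in\mathcal U(0,T)$; compare \cite[Lemma 3.1]{WW1}. Put
\[
\beta:=1+\ep^2\log p,
\]
and define the remainder $R_{st}$ by
\begin{equation}\label{expansion}
x(t)-x(s)=\int_s^tD(x(r),u(r))\,dr+\ep\sigma(x(s))W_{st}+\ep^2B(x(s))A_{st}+R_{st}.
\end{equation}
The next estimate is the basis of the paper. It shows that $p$ enters only through $\beta$.

\begin{thm}\label{key}
Let Assumption \ref{A} hold, and let $\Delta\subset[0,T]$ be a closed interval of length at most $1/\beta$. Put $\Gamma:=1+\sup_{r\in\Delta}\|x(r)\|_p$, or $\Gamma:=1$ in the bounded case. Then, for $s<t$ in $\Delta$,
\begin{equation}\label{keyest}
\|R_{st}\|_p\le\cC\Gamma\big(\beta(t-s)\big)^{3/2},\qquad\|x(t)-x(s)\|_p\le\cC\Gamma\big(\beta(t-s)\big)^{1/2}.
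\end{equation}
\end{thm}

\begin{proof}
On $\Delta$, the $L^p$-norms of $D(x,u)$, $\sigma(x)$ and $B(x)$ are at most $\cC\Gamma$. Put
\begin{gather*}
\Theta_{sr}:=\sigma(x(r))-\sigma(x(s))-i\ep B(x(s))W_{sr},\\
\mathcal R(\tau):=\sup\{\|R_{st}\|_p;\ s,t\in\Delta,\ t-s=\tau\}.
\end{gather*}
Then $R_{st}=\ep\int_s^t\Theta_{sr}\,dW(r)$. Lemma \ref{coef} with $w=\ep W_{sr}$ gives
\begin{equation}\label{Theta}
\|\Theta_{sr}\|_p\le\cC\|x(r)-x(s)-\ep\sigma(x(s))W_{sr}\|_p+\cC(r-s).
\end{equation}

\textbf{Step 1.} We first allow the constants to depend on $p$. Lemma \ref{BG} gives $\|x(r)-x(s)\|_p\le\cC_p\Gamma(r-s)^{1/2}$. Applied to the integrand $\sigma(x(\cdot))-\sigma(x(s))$, it then bounds the right side of \eqref{Theta} by $\cC_p\Gamma(r-s)$. A third application gives $\mathcal R(\tau)\le\cC_p\Gamma\tau^{3/2}$. We retain only that
\begin{equation}\label{qual}
\mathcal R(\tau)/\tau\to0\quad\textrm{as }\tau\to0 .
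\end{equation}

\textbf{Step 2.} Let $s<r<t$ lie in $\Delta$ with $r-s=t-r=\tau$, and put $\omega=\beta\tau\le1$. From \eqref{Chen} and \eqref{expansion},
\begin{equation}\label{delta}
R_{st}=R_{sr}+R_{rt}+\ep\Theta_{sr}W_{rt}+\ep^2\big(B(x(r))-B(x(s))\big)A_{rt}.
\end{equation}
On an interval of length $\tau$, the increment of $\ep W$ has operator norm at most $\omega^{1/2}$. By \eqref{upper}, $\ep^2$ times the area has $L^p$-norm at most $\cC\omega$. Hence \eqref{field}, \eqref{tensor}, \eqref{expansion} and \eqref{Theta} give
\begin{equation}\label{two}
\|\Theta_{sr}\|_p\le\cC\big(\mathcal R(\tau)+\Gamma\omega\big),\qquad\|x(r)-x(s)\|_p\le\mathcal R(\tau)+\cC\Gamma\omega^{1/2}.
\end{equation}
Both $\Theta_{sr}$ and $B(x(r))-B(x(s))$ belong to $L^p(\Cl_r)^n$. So the norms of the last two terms of \eqref{delta} factorize, by \eqref{field} and \eqref{tensor}. We obtain
\[
\mathcal R(2\tau)\le2\mathcal R(\tau)+\cC\omega^{1/2}\big(\mathcal R(\tau)+\Gamma\omega\big)+\cC\omega\big(\mathcal R(\tau)+\Gamma\omega^{1/2}\big).
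\]

\textbf{Step 3.} For $\phi(\tau):=\mathcal R(\tau)/(\beta\tau)$, the last inequality implies
\[
\phi(2\tau)\le\big(1+\cC\sqrt{\beta\tau}\big)\phi(\tau)+\cC\Gamma\sqrt{\beta\tau}.
\]
Let $\tau\le|\Delta|$. Since $\sum_{j\ge1}\sqrt{\beta2^{-j}\tau}\le3\sqrt{\beta\tau}\le3$, iteration gives
\[
\phi(\tau)\le e^{3\cC}\big(\phi(2^{-j}\tau)+3\cC\Gamma\sqrt{\beta\tau}\big),\qquad j\ge1 .
\]
Letting $j\to\infty$ and using \eqref{qual} proves the first estimate in \eqref{keyest}. The second follows from \eqref{expansion}, as in \eqref{two}.
\end{proof}

\begin{thm}\label{growth}
Let Assumption \ref{A} hold and let $u(\cdot)\in\mathcal U(0,T)$.
\begin{enumerate}
\item[\rm(i)] For $x_0\in X_0^p$ and $t\in[0,T]$,
\[
1+\|x(t)\|_p\le2e^{\cC t}p^{\,\cC\ep^2t}(1+\|x_0\|_p).
\]
\item[\rm(ii)] In the bounded case, for $x_0\in X^\infty_0$, $t\in(0,T]$ and $r\ge\cC(1+t)$,
\begin{gather*}
\|x(t)-x_0\|_p\le\cC(1+t+\ep^2t\log p),\\
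m\big(\chi_{(r,\infty)}(|x(t)-x_0|)\big)\le\exp\big(-e^{r/(\cC\ep^2t)}\big).
\end{gather*}
\item[\rm(iii)] If $x_0\in X_0^\infty$ and $B(x_0)\ne0$, then $\liminf_{t\downarrow0}\|x(t)-x_0\|_\infty>0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose $\omega_0\le1$ with $\cC\omega_0^{1/2}\le1/2$, where $\cC$ is the constant in \eqref{keyest}. On an interval that starts at $s$ and has length at most $\omega_0/\beta$, the quantity $\Gamma=1+\sup\|x(r)\|_p$ satisfies $\Gamma\le1+\|x(s)\|_p+\Gamma/2$. So $1+\|x\|_p$ at most doubles there. At most $1+\beta t/\omega_0$ such intervals are needed to cover $[0,t]$.

(ii) Sum the second estimate in \eqref{keyest} over at most $1+\beta t$ intervals. This gives the first bound, with a constant $\cC_0$. For the second, apply the Chebyshev inequality with $p=\exp(r/(2e\cC_0\ep^2t))$. If $r\ge2e\cC_0(1+t)$, then $p\ge2$ and $\|x(t)-x_0\|_p\le r/e$, so the trace is at most $e^{-p}$.

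(iii) Fix $0<\lambda\le1/2$ and take $p=\exp(\lambda/(\ep^2t))$, so that $\beta t=t+\lambda$. For small $t$, part (i), \eqref{tensor} and \eqref{keyest} give
\[
\|x(t)-x_0\|_\infty\ge\ep^2t\,\|B(x_0)\|_p\|A\|_p-\cC_{x_0}\big(\sqrt t+(t+\lambda)^{3/2}\big).
\]
By Lemma \ref{area}, the right side tends to $\lambda\|B(x_0)\|_\infty/\pi-\cC_{x_0}\lambda^{3/2}$ as $t\downarrow0$. This is positive for small $\lambda$.
\end{proof}

\begin{rem}
The rate $\log p$ is attained. Take $n=2$, $D=0$, $x_0=0$ and $F=\frac12(1,i\psi(x_1))$, where $\psi\in C_c^\infty(\R)$ is real and equals the identity on $[-\sqrt T,\sqrt T]$. Then $x(t)=(\ep W(t),\ep^2A_{0t})$. Polynomial growth is attained in Theorem \ref{linear}.
\end{rem}

\begin{rem}
The logarithmic bound fails if an arbitrary control multiplies the noise. Let $e_0,\dots,e_N$ be real and orthonormal in $L^2(-\infty,0)$, and let $u=i\Psi(e_0)\Psi(e_k)$ on $[\frac{k-1}N,\frac kN)$. These values anticommute, so $\int_0^1u\,dW$ is $N^{-1/2}$ times a sum of $N$ commuting independent signs. For $N\ge p$ its $L^p$-norm is of order $\sqrt p$. A control with bounded derivative may enter $F$, because it can be added to the state.
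\end{rem}

We now eliminate the stochastic integrals. Fix $\lambda>0$ and $N\in\mathbb N$, and put $\kappa:=\lambda/\pi$, $\delta:=T/N$, $t_k:=k\delta$. Define the truncated areas
\[
\alpha_k:=\max\big\{-\kappa,\min\{\kappa,\ \ep^2A_{t_kt_{k+1}}/\delta\}\big\},\qquad0\le k<N .
\]
Each $\alpha_k$ is even, commutes with $\Cl_{t_k}$ and is independent of it. Its law $\nu_\ep$ depends neither on $k$ nor on $\delta$. Starting from $Y_0:=x_0$, let
\begin{equation}\label{recursion}
Z_k:=Y_k+\delta\alpha_kB(Y_k),\qquad Y_{k+1}:=Z_k+\int_{t_k}^{t_{k+1}}D(Z_k,u(t))\,dt .
\end{equation}

\begin{thm}\label{reduction}
Let Assumption \ref{A} hold, $2\le p\le e^{\lambda/\ep^2}$ and $\delta\le1/(1+\lambda)$. For all $x_0\in X_0^p$ and $u(\cdot)\in\mathcal U(0,T)$,
\[
\max_{k\le N}\|x(t_k)-Y_k\|_p\le\cC_{\lambda,T}(1+\|x_0\|_p)\big(\sqrt\delta+\ep/\sqrt\delta\big).
\]
\end{thm}

\begin{proof}
Here $\beta\le1+\lambda$. By Theorem \ref{growth}, $\Gamma:=1+\sup_t\|x(t)\|_p\le\cC_{\lambda,T}(1+\|x_0\|_p)$. Write \eqref{recursion} as $Y_{k+1}=\Phi_k(Y_k)$. Since $\|\alpha_k\|_\infty\le\kappa$, the map $\Phi_k:X_{t_k}^p\to X_{t_{k+1}}^p$ has Lipschitz constant at most $1+\cC_\lambda\delta$.

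Put $y=x(t_k)$ and $z=y+\delta\alpha_kB(y)$. By \eqref{expansion},
\begin{align*}
x(t_{k+1})-\Phi_k(y)={}&\int_{t_k}^{t_{k+1}}\big\{D(x(t),u(t))-D(z,u(t))\big\}\,dt+R_{t_kt_{k+1}}\\
&+\ep\sigma(y)W_{t_kt_{k+1}}+B(y)\big(\ep^2A_{t_kt_{k+1}}-\delta\alpha_k\big).
\end{align*}
By Theorem \ref{key}, the first two terms have norm at most $\cC_\lambda\Gamma\delta^{3/2}$. The third has norm at most $\cC\Gamma\ep\sqrt\delta$. Since $\kappa/\ep^2\ge\pi^{-1}\log p$, \eqref{tensor} and \eqref{upper} bound the fourth by
\[
\cC\Gamma\ep^2\delta\,\big\|(|A|-\kappa/\ep^2)_+\big\|_p\le\cC\Gamma\ep^2\delta .
\]
The discrete Gronwall inequality over $N=T/\delta$ steps completes the proof.
\end{proof}

At the critical exponent, the $L^p$-norm detects every value of $\alpha_k$.

\begin{lem}\label{thick}
Let $p=e^{\lambda/\ep^2}$ and $0<\eta<\kappa$. Then
\[
q_\ep(\eta):=\inf_{|a|\le\kappa}\nu_\ep([a-\eta,a+\eta])^{1/p}\to1\quad\textrm{as }\ep\to0 .
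\]
\end{lem}

\begin{proof}
Choose $a'$ with $|a-a'|\le\eta/2$ and $|a'|\le\kappa-\eta/2$, and apply \eqref{lower} with $r=a'/\ep^2$. If $4\ep^2\le\eta$, then $-\log_2\nu_\ep([a-\eta,a+\eta])\le1+pe^{-\pi\eta/(2\ep^2)}=o(p)$.
\end{proof}

\section{The Large Deviation Principle}\label{Dev}

In this section $D=D(x)$ does not depend on $u$. This covers systems closed by a regular feedback law. From now on, $\cC$ may also depend on $h$, $\lambda$, $T$ and a fixed bounded $x_0$.

For $x_0\in X_0^\infty$ and real $a\in L^\infty(0,T)$, let $y^a$ solve the ordinary differential equation
\begin{equation}\label{ODE}
\dot y(t)=D(y(t))+a(t)B(y(t)),\qquad y(0)=x_0,
\end{equation}
in the Banach space $X_0^\infty$. If $x_0\in\R^n$, this is an equation in $\R^n$.

\begin{thm}\label{LDP}
Let Assumption \ref{A} hold with $D=D(x)$, and let $x_0\in X_0^\infty$. For every $\lambda>0$, with $p=e^{\lambda/\ep^2}$,
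\begin{equation}\label{Laplace}
\lim_{\ep\to0}\|h(x(T))\|_p=\sup_{\|a\|_{L^\infty}\le\lambda/\pi}\|h(y^a(T))\|_\infty .
\end{equation}
Suppose that $h$ has one component. Let $\mu_\ep$ be the spectral distribution of $h(x(T))$ under $m$, and put
\[
I(r):=\inf\big\{\pi\|a\|_{L^\infty};\ r\in\mathrm{spec}\,h(y^a(T))\big\}.
\]
Then, for closed $Z\subset\R$ and open $O\subset\R$,
\begin{equation}\label{LDPbounds}
\liminf_{\ep\to0}\ep^2\log\log\frac e{\mu_\ep(Z)}\ge\inf_ZI,\qquad
\limsup_{\ep\to0}\ep^2\log\log\frac e{\mu_\ep(O)}\le\inf_OI .
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1.} For $\mathbf a\in[-\kappa,\kappa]^N$, let $\mathcal Y_N(\mathbf a)\in X_0^\infty$ be the result of \eqref{recursion} with the numbers $a_k$ in place of $\alpha_k$. It is a Lipschitz function of $\mathbf a$.

Let $\|a\|_{L^\infty}\le\kappa$, and let $a_k$ be the average of $a$ over $[t_k,t_{k+1}]$. The path $y^a$ is bounded and Lipschitz in time, uniformly in $a$. So each step of the recursion approximates \eqref{ODE} with error $O(\delta^2)$, and
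\begin{equation}\label{Euler}
\|\mathcal Y_N(\mathbf a)-y^a(T)\|_\infty\le\cC\delta .
\end{equation}
Thus $a\mapsto y^a(T)$ is a uniform limit of weak-$*$ continuous maps on the weak-$*$ compact ball of radius $\kappa$. Its image is therefore compact in operator norm.

\textbf{Step 2.} Substituting $\alpha_0,\dots,\alpha_{N-1}$ for the variables defines a unital $*$-homomorphism $C([-\kappa,\kappa]^N;\Cl_0)\to\Cl$. It respects the grading, and so it sends $\mathcal Y_N$ to $Y_N$. By independence,
\[
\|h(Y_N)\|_p^p=\int\|h(\mathcal Y_N(\mathbf a))\|_p^p\,\nu_\ep^{\otimes N}(d\mathbf a).
\]
Let $\mathbf a^*$ maximize $\|h(\mathcal Y_N(\cdot))\|_\infty$. Restricting the integral to a cube of half-width $\eta$ about $\mathbf a^*$, we get
\[
q_\ep(\eta)^N\big(\|h(\mathcal Y_N(\mathbf a^*))\|_p-\cC\eta\big)\le\|h(Y_N)\|_p\le\|h(\mathcal Y_N(\mathbf a^*))\|_\infty .
\]
By Lemma \ref{thick}, $\|h(Y_N)\|_p\to\|h(\mathcal Y_N(\mathbf a^*))\|_\infty$ as $\ep\to0$ with $N$ fixed. Now let $N\to\infty$. Theorem \ref{reduction} and \eqref{Euler} give \eqref{Laplace}.

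\textbf{Step 3.} The first bound in \eqref{LDPbounds} is trivial if $\inf_ZI=0$. Otherwise let $0<\lambda<\inf_ZI$. By Step 1, the union $\Sigma$ of the spectra of $h(y^a(T))$ over $\|a\|_{L^\infty}\le\lambda/\pi$ is compact. It is disjoint from $Z$. Choose a real $\psi\in C_c^\infty(\R\setminus Z)$ equal to $1$ on $\Sigma$, and apply \eqref{Laplace} to the regular map $1-\psi\circ h$. This gives
\[
\mu_\ep(Z)^{1/p}\le\|1-\psi(h(x(T)))\|_p\to0 .
\]
Hence $\log(e/\mu_\ep(Z))\ge p=e^{\lambda/\ep^2}$ for small $\ep$, which proves the first bound.

Next let $r\in O$ and $I(r)<\lambda$. Choose $\psi\in C_c^\infty(O)$ with $0\le\psi\le1=\psi(r)$. By \eqref{Laplace},
\[
\mu_\ep(O)^{1/p}\ge\|\psi(h(x(T)))\|_p\to1 .
\]
Hence $\log(e/\mu_\ep(O))\le1+p$ for small $\ep$, which proves the second bound.
\end{proof}

\begin{rem}
For $n=1$, $D(x)=-x$, $F(x)=\frac12(1+ix)$, $h(x)=x$ and $x_0=0$, one has $B=1$ and $I(r)=\pi|r|/(1-e^{-T})$. If instead $F=F^*$, then $B$ vanishes on $\R^n$. So from a scalar initial state, deviations on this scale occur only when the left and right noise coefficients differ.
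\end{rem}

By \eqref{scaling}, small noise is the same as short time. For linear systems the short intervals can be chained together, which gives a sharp result at fixed noise strength.

\begin{thm}\label{linear}
Let $\ep=1$, $D(x)=Lx$ and $F(x)=\frac12(P+iQ)x$, where $L,P,Q$ are real $n\times n$ matrices. Put $\gamma:=\max\{|\mathrm{Re}\,\zeta|;\ \zeta\in\mathrm{spec}(QP)\}$. Then
\begin{equation}\label{exponent}
\max_{x_0\in\R^n,\,|x_0|=1}\|x(T)\|_p=p^{\,\gamma T/\pi+o(1)}\quad\textrm{as }p\to\infty .
\end{equation}
If $\gamma T<\pi/2$, then $m(e^{\theta|x(T)|^2})<\infty$ for all $\theta>0$ and $x_0\in\R^n$. If $\gamma T>\pi/2$, there is $x_0\in\R^n$ for which this trace is infinite for all $\theta>0$.
\end{thm}

\begin{proof}
By \eqref{defB}, $\sigma(x)=Px_e+iQx_o$ and $B(x)=QPx_e+PQx_o$. Denote the left side of \eqref{exponent} by $G(p)$.

\textbf{Step 1.} Fix $\ell\ge1$ and divide $[0,T]$ into $J=\lceil T\log p/\ell\rceil$ equal blocks. In this proof, define $\ep$ by $T/J=\ep^2\ell$. Then $\ep^2\log p\le1$, and $\ep^2\log p\to1$ as $p\to\infty$. By \eqref{scaling}, the equation on each block is isomorphic to
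\begin{equation}\label{block}
dx=\ep^2Lx\,dt+\ep(Px_e+iQx_o)\,dW\quad\textrm{in }(0,\ell].
\end{equation}
Let $\mathcal S:X_0^p\to X_\ell^p$ be the solution operator of \eqref{block}. Apply Theorem \ref{reduction} with $\lambda=1$, horizon $\ell$ and $N=\lceil\ell/\ep\rceil$.

The recursion \eqref{recursion} multiplies the even part by the matrices $(1+\delta\ep^2L)(1+\delta\alpha_kQP)$, and the odd part by the same matrices with $PQ$ in place of $QP$. Put $\bar\alpha=\delta\sum_k\alpha_k$, so that $|\bar\alpha|\le\ell/\pi$. The two matrix products are within $\cC_\ell\ep$ of $e^{\bar\alpha QP}$ and $e^{\bar\alpha PQ}$. Therefore
\begin{equation}\label{prop}
\|\mathcal Sv-e^{\bar\alpha QP}v_e-e^{\bar\alpha PQ}v_o\|_p\le\cC_\ell\sqrt\ep\,\|v\|_p,\qquad v\in X_0^p .
\end{equation}

\textbf{Step 2.} The matrices $QP$ and $PQ$ have the same spectrum. So \eqref{prop} gives $\|\mathcal S\|\le\cC\ell^ne^{\gamma\ell/\pi}$ for large $p$, with $\cC$ independent of $\ell$. Since $G(p)\le\|\mathcal S\|^J$,
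\[
\limsup_{p\to\infty}\frac{\log G(p)}{\log p}\le\frac{\gamma T}\pi+\frac{T\log(\cC\ell^n)}\ell .
\]
Letting $\ell\to\infty$ proves the upper bound in \eqref{exponent}.

\textbf{Step 3.} Take $\ell=1$ and fix $|a|<1/\pi$. Let $E$ be the joint spectral projection of $(\alpha_0,\dots,\alpha_{N-1})$ for the cube $[a-2\ep^2,a+2\ep^2]^N$. By \eqref{lower}, $-\log_2m(E)\le N(1+p^{\pi|a|+o(1)})$. Since $N$ and $J$ are $O(\log p)$,
\begin{equation}\label{cheap}
m(E)^{J/p}\to1 .
\end{equation}
Define a real matrix $\Pi$ by $\Pi v:=m(E\,\mathcal Sv)/m(E)$ for $v\in\R^n$. The H\"older inequality gives $|m(Ez)|\le m(E)^{1-1/p}\|z\|_p$ for every tuple $z$. Hence \eqref{prop} and \eqref{cheap} imply $\Pi\to e^{aQP}$.

Let $E'\in\Cl_0$ be an even projection, and let $\mathcal E(z)$ be the conditional expectation of $E'z$ onto $\Cl_{[0,\infty)}$. For $v\in\Cl_0$ and $z\in\Cl_{[0,\infty)}$ we have $\mathcal E(vz)=m(E'v)z$. It follows that $\mathcal E$ preserves adaptedness, and commutes with $\Upsilon$ and with right multiplication by increments of $W$. So it maps solutions of \eqref{block} to solutions, that is, $\mathcal E(\mathcal Sv)=\mathcal S(m(E'v))$. Consequently,
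\[
m(E'E\,\mathcal Sv)=m(E)\,\Pi\,m(E'v),\qquad v\in X_0^p .
\]
Let $E_1,\dots,E_J$ be the copies of $E$ in the successive blocks. Their product is a projection of trace $m(E)^J$. By induction, $m(E_1\cdots E_J\,x(T))=m(E)^J\Pi^Jx_0$. The H\"older inequality now yields
\[
G(p)\ge m(E)^{J/p}\|\Pi^J\|\ge m(E)^{J/p}\,\mathrm{r}(\Pi)^J,
\]
where $\mathrm r$ is the spectral radius. As $\mathrm r$ is continuous on matrices,
\[
\liminf_{p\to\infty}\frac{\log G(p)}{\log p}\ge T\max_{\zeta\in\mathrm{spec}(QP)}a\,\mathrm{Re}\,\zeta .
\]
Letting $a\to\pm1/\pi$ proves \eqref{exponent}.

Finally, $m(e^{\theta|x(T)|^2})=\sum_k\theta^k\,m(|x(T)|^{2k})/k!$. By \eqref{exponent}, the $k$-th root of the $k$-th term is at most $k^{2\gamma T/\pi-1+o(1)}$. By linearity, one of the coordinate vectors $x_0$ attains this rate along a subsequence. The root test gives the last two assertions.
\end{proof}

For comparison, the classical equation $dX=X\,db$, $X(0)=1$, driven by an ordinary Brownian motion $b$, has $\|X(T)\|_p=e^{(p-1)T/2}$. Its exponential-quadratic cost is infinite at every positive time.

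\section{The Risk-Sensitive Optimal Control Problem}\label{Con}

We return to Problem (RSC), with $x_0\in\R^n$ and $p=e^{\lambda/\ep^2}$. Let $K:=[-1,1]^d$. Consider the differential game in $\R^n$ with dynamics
\[
\dot y=D(y,v)+aB(y),\qquad v\in K,\quad|a|\le\lambda/\pi,
\]
in which $v$ minimizes and $a$ maximizes $|h(y(T))|$. The two players enter separately, so the game has a value $V(t,y)$ in nonanticipating strategies. By \cite{ES}, $V$ is the viscosity solution of the Isaacs equation
\begin{equation}\label{Isaacs}
\left\{
\begin{aligned}
&\partial_tV+\min_{v\in K}D(y,v)\cdot\nabla V+\frac\lambda\pi\,|B(y)\cdot\nabla V|=0,\quad\textrm{in }[0,T)\times\R^n,\\
&V(T,y)=|h(y)| .
\end{aligned}
\right.
\end{equation}

We use two discrete versions of the game. Put $V_N^\pm:=|h|$ and, with $z=y+\delta aB(y)$,
\begin{align}
V_k^+(y)&:=\min_{v\in K}\max_{|a|\le\kappa}V_{k+1}^+\big(z+\delta D(z,v)\big),\label{Vplus}\\
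V_k^-(y)&:=\max_{|a|\le\kappa}G_k(z),\qquad G_k(z):=\min_{\zeta\in\mathrm{conv}\,D(z,K)}V_{k+1}^-(z+\delta\zeta).\label{Vminus}
\end{align}
All these functions are nonnegative and Lipschitz. Both one-step operators are monotone and commute with the addition of constants. On a smooth function $\phi$, both equal
\[
\phi+\delta\Big(\min_{v\in K}D(\cdot,v)\cdot\nabla\phi+\kappa|B\cdot\nabla\phi|\Big)+O(\delta^2)
\]
locally uniformly. For bounded Lipschitz data, monotone, stable and consistent schemes converge to the viscosity solution \cite{So,BS}. All continuous and discrete trajectories from $x_0$ stay in a ball independent of $\delta$, so we may cut off the data outside that ball when applying these results and those of \cite{ES}. Hence
\begin{equation}\label{scheme}
V_0^\pm(x_0)\to V(0,x_0)\quad\textrm{as }\delta\to0 .
\end{equation}

Let $\mathscr A_\delta$ be the commutative von Neumann algebra generated by the areas $A_{t_kt_{k+1}}$, $0\le k<N$. Let $\mathcal U_\delta$ be the set of controls in $\mathcal U(0,T)$ whose components lie in $\mathscr A_\delta$. Such a control observes the past areas and then acts classically.

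\begin{thm}\label{game}
Let Assumption \ref{A} hold, $x_0\in\R^n$, $\lambda>0$ and $p=e^{\lambda/\ep^2}$. Then
\begin{equation}\label{classical}
\lim_{\delta\to0}\ \limsup_{\ep\to0}\Big|\inf_{u(\cdot)\in\mathcal U_\delta}\mathcal J_{\ep,p}(u(\cdot))-V(0,x_0)\Big|=0 .
\end{equation}
In particular, $\limsup_{\ep\to0}\inf_{\mathcal U(0,T)}\mathcal J_{\ep,p}\le V(0,x_0)$. Moreover,
\begin{equation}\label{quantum}
\lim_{\ep\to0}\ \inf_{u(\cdot)\in\mathcal U(0,T)}\mathcal J_{\ep,p}(u(\cdot))=V(0,x_0)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $D$, $F$ and $h$ are affine;
\item[\rm(b)] $n=d=1$ and $D(x,u)=b(x)+c(x)uc(x)$ for $u\in U$, where $b$ is regular and $c=c^*\in\mathcal W$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{reduction},
\begin{equation}\label{uniform}
\sup_{u(\cdot)\in\mathcal U(0,T)}\big|\mathcal J_{\ep,p}(u(\cdot))-\|h(Y_N)\|_p\big|\le\cC\big(\sqrt\delta+\ep/\sqrt\delta\big).
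\end{equation}
In view of \eqref{scheme}, it suffices to compare $\inf\|h(Y_N)\|_p$ with $V_0^\pm(x_0)$ as $\ep\to0$, for fixed small $\delta$.

\textbf{Step 1.} We construct the controls. Let $v_k(y)$ be a Borel choice of minimizer in \eqref{Vplus}, and define recursively
\begin{equation}\label{feedback}
u(t):=v_k(Y_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
By induction, $Y_k$ is a Borel function of $\alpha_0,\dots,\alpha_{k-1}$, so $u(\cdot)\in\mathcal U_\delta$. Since $|\alpha_k|\le\kappa$, we have $V_{k+1}^+(Y_{k+1})\le V_k^+(Y_k)$. Hence $\|h(Y_N)\|_p\le V_0^+(x_0)$.

\textbf{Step 2.} We give a criterion for the lower bound. Call a control \emph{representable} if there are probability measures $\mu_k,\mu_k'$ on $\R^n$, with $\mu_0$ the point mass at $x_0$, such that:
\begin{enumerate}
\item[(R1)] $\mu_k'$ is the image of $\mu_k\otimes\nu_\ep$ under $(y,a)\mapsto y+\delta aB(y)$;
\item[(R2)] some coupling of $\mu_k'$ and $\mu_{k+1}$ is carried by $\{(z,y);\ y\in z+\delta\,\mathrm{conv}\,D(z,K)\}$;
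\item[(R3)] $\|h(Y_N)\|_p\ge\||h|\|_{L^p(\mu_N)}$.
\end{enumerate}
By (R1) and (R2), these measures are supported in a ball that depends neither on $\ep$ nor on the control. For each $y$ in this ball, $G_k(y+\delta aB(y))\ge V_k^-(y)-\cC\eta$ whenever $a$ is within $\eta$ of a maximizer in \eqref{Vminus}. Using first (R2) and then (R1), we obtain
\[
\|V_{k+1}^-\|_{L^p(\mu_{k+1})}\ge\|G_k\|_{L^p(\mu_k')}\ge q_\ep(\eta)\big(\|V_k^-\|_{L^p(\mu_k)}-\cC\eta\big).
\]
Together with (R3), this gives
\[
\|h(Y_N)\|_p\ge q_\ep(\eta)^NV_0^-(x_0)-\cC N\eta .
\]
By Lemma \ref{thick}, $\|h(Y_N)\|_p\ge V_0^-(x_0)-o(1)$ as $\ep\to0$, uniformly over representable controls.

If $u(\cdot)\in\mathcal U_\delta$, the components of $Y_k$ and $Z_k$ lie in $\mathscr A_\delta$, and \eqref{recursion} is an identity between ordinary random vectors. Their laws satisfy (R1)--(R3). This proves \eqref{classical}. It remains to show that in cases (a) and (b) every control is representable.

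\textbf{Step 3.} Assume (a). Let $\mathbb E_\delta$ be the trace-preserving conditional expectation onto $\mathscr A_\delta$. Put
\[
\bar Y_k=\mathbb E_\delta Y_k,\qquad\bar Z_k=\mathbb E_\delta Z_k,\qquad\bar u_k=\frac1\delta\int_{t_k}^{t_{k+1}}\mathbb E_\delta u(t)\,dt .
\]
By \eqref{defB}, $B(x)$ is a real affine function of $(x,\Upsilon x)$. Since $\Upsilon$ fixes $\mathscr A_\delta$ pointwise, $\mathbb E_\delta\Upsilon=\mathbb E_\delta$. Applying $\mathbb E_\delta$ to \eqref{recursion} therefore gives
\[
\bar Z_k=\bar Y_k+\delta\alpha_kB(\bar Y_k),\qquad\bar Y_{k+1}=\bar Z_k+\delta D(\bar Z_k,\bar u_k).
\]
The random vector $\bar u_k$ takes values in $K$. The areas after $t_k$ are independent of $\Cl_{t_k}$, so $\bar Y_k$ is a function of the earlier areas and is independent of $\alpha_k$. Finally, $\|h(Y_N)\|_p\ge\|\mathbb E_\delta h(Y_N)\|_p=\|h(\bar Y_N)\|_p$. Thus the laws of $\bar Y_k$ and $\bar Z_k$ satisfy (R1)--(R3).

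\textbf{Step 4.} Assume (b). Let $\mu_k$ and $\mu_k'$ be the spectral distributions of the bounded self-adjoint operators $Y_k$ and $Z_k$. Then (R3) holds with equality. The controls are even, so $Y_k$ is even by induction, and $B(Y_k)$ is given by the functional calculus. As $\alpha_k$ commutes with $Y_k$ and is independent of it, (R1) holds.

The operators $Z_k$ and $Y_{k+1}$ need not commute. However, $-1\le u(t)\le1$ implies
\[
\phi_-(Z_k)\le Y_{k+1}\le\phi_+(Z_k),\qquad\phi_\pm(z):=z+\delta\big(b(z)\pm c(z)^2\big),
\]
and $\phi_\pm$ are increasing for small $\delta$. The quantile function $\mathsf q_Y$ of a bounded self-adjoint operator $Y$ is monotone in the operator order; this is \cite[Lemma 2.5]{FK} after adding a constant. Hence
\[
\phi_-(\mathsf q_{Z_k}(s))\le\mathsf q_{Y_{k+1}}(s)\le\phi_+(\mathsf q_{Z_k}(s)),\qquad\textrm{a.e. }s\in(0,1).
\]
Since $[\phi_-(z),\phi_+(z)]=z+\delta D(z,K)$, the law of $(\mathsf q_{Z_k},\mathsf q_{Y_{k+1}})$ under Lebesgue measure is a coupling as in (R2). This proves \eqref{quantum}.
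\end{proof}

In cases (a) and (b), the controls \eqref{feedback} are thus asymptotically optimal in $\mathcal U(0,T)$, as $\ep\to0$ and then $\delta\to0$. Some restriction on the system is needed for this. A control that anticommutes with the past areas can reverse a disturbance after it has occurred.

\begin{thm}\label{advantage}
Let $n=d=1$, $x_0=0$, $\lambda>0$, $\kappa=\lambda/\pi$ and $p=e^{\lambda/\ep^2}$. Let $\psi\in C_c^\infty(\R)$ be real and equal to the identity on $[-1-\kappa T,1+\kappa T]$, and take
\[
D(x,u)=-\tfrac12\big[\psi(u),[\psi(u),\psi(x)]\big],\qquad F(x)=\tfrac12(1+ix),\qquad h(x)=x .
\]
Then $V(0,0)=\kappa T$. All controls for which $u(t)$ commutes with $x(t)$ for a.e.\ $t$ have the same cost, and it tends to $\kappa T$. On the other hand,
\[
\limsup_{\ep\to0}\ \inf_{u(\cdot)\in\mathcal U(0,T)}\mathcal J_{\ep,p}(u(\cdot))\le\frac\kappa2\big(1-e^{-2T}\big)<\kappa T .
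\]
\end{thm}

\begin{proof}
By \eqref{defB}, $B\equiv1$. The drift vanishes on commuting arguments, so the game reduces to $\dot y=a$, and $V(0,0)=\kappa T$. A control that commutes with the state produces the solution with $D=0$, whose cost tends to $\kappa T$ by \eqref{Laplace}.

Fix $\ep$ and a small $\delta\le1/2$. Let $f_{j,l},g_{j,l}$, $l\ge1$, be the system of Lemma \ref{area} transported to $[t_j,t_{j+1}]$. For a positive multiple $M$ of $4$, put
\[
u(t):=u_k:=\prod_{j<k}\prod_{l\le M}\Psi(f_{j,l}),\qquad t\in[t_k,t_{k+1}).
\]
The number of factors is divisible by $4$, so $u_k$ is an even self-adjoint unitary in $\Cl_{t_k}$. It commutes with $\alpha_k$. For $j<k$, conjugation by $u_k$ reverses the first $M$ signs in the series \eqref{series} for $A_{t_jt_{j+1}}$ and fixes the others. The tail of that series tends to zero in $L^p$, and the truncation defining $\alpha_j$ is odd and Lipschitz. Hence
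\begin{equation}\label{flip}
\|u_k\alpha_ju_k+\alpha_j\|_p\to0\quad\textrm{as }M\to\infty,\qquad j<k .
\end{equation}

We have $D(z,u_k)=u_kzu_k-z$ whenever $\|z\|_\infty\le\kappa T$. By induction $\|Z_k\|_\infty\le\kappa t_{k+1}$, and \eqref{recursion} becomes
\[
Z_k=Y_k+\delta\alpha_k,\qquad Y_{k+1}=(1-\delta)Z_k+\delta\,u_kZ_ku_k .
\]
By \eqref{flip} and induction, $Y_k$ converges in $L^p$, as $M\to\infty$, to the solution of
\[
Y_{k+1}^\circ=(1-2\delta)Y_k^\circ+\delta\alpha_k,\qquad Y_0^\circ=0 .
\]
This solution satisfies $\|Y_N^\circ\|_\infty\le\frac\kappa2(1-(1-2\delta)^N)$. The bound \eqref{uniform} does not depend on $M$. Letting $M\to\infty$, then $\ep\to0$, and then $\delta\to0$ completes the proof.
\end{proof}

\begin{rem}
Outside cases (a) and (b) of Theorem \ref{game}, we prove only an upper bound for the optimal cost over all of $\mathcal U(0,T)$, and we do not show that its limit exists. Theorem \ref{advantage} shows that such a limit cannot in general be computed from the values of the coefficients on scalars. By \eqref{uniform}, the question is reduced for every system satisfying Assumption \ref{A} to the recursion \eqref{recursion}.
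\end{rem}

\begin{thebibliography}{99}\small
\bibitem{AH} D. Applebaum, R. L. Hudson, Fermion It\^o's formula and stochastic evolutions, Comm. Math. Phys. 96 (1984), 473--496.
\bibitem{BS} G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991), 271--283.
\bibitem{BSW1} C. Barnett, R. F. Streater, I. F. Wilde, The It\^o--Clifford integral, J. Funct. Anal. 48 (1982), 172--212.
\bibitem{BSW2} C. Barnett, R. F. Streater, I. F. Wilde, The It\^o--Clifford integral II: stochastic differential equations, J. London Math. Soc. 27 (1983), 373--384.
\bibitem{BiSp} P. Biane, R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, Probab. Theory Related Fields 112 (1998), 373--409.
\bibitem{CD} M. Capitaine, C. Donati-Martin, The L\'evy area process for the free Brownian motion, J. Funct. Anal. 179 (2001), 153--169.
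\bibitem{CHP} A. Chandra, M. Hairer, M. Peev, Noncommutative regularity structures, arXiv:2509.07948.
\bibitem{Da} A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, Appl. Math. Res. Express (2008).
\bibitem{DS} A. Deya, R. Schott, On stochastic calculus with respect to $q$-Brownian motion, J. Funct. Anal. 274 (2018), 1047--1075.
\bibitem{ES} L. C. Evans, P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, Indiana Univ. Math. J. 33 (1984), 773--797.
\bibitem{FK} T. Fack, H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, Pacific J. Math. 123 (1986), 269--300.
\bibitem{FM} W. H. Fleming, W. M. McEneaney, Risk sensitive optimal control and differential games, in: Stochastic Theory and Adaptive Control, Lecture Notes in Control and Inform. Sci. 184, Springer, 1992, 185--197.
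\bibitem{FW} M. I. Freidlin, A. D. Wentzell, Random Perturbations of Dynamical Systems, 2nd ed., Springer, 1998.
\bibitem{GJNP} W. Gangbo, D. Jekel, K. Nam, A. Z. Palmer, Viscosity solutions in non-commutative variables, arXiv:2502.17329.
\bibitem{GBS} J. Gough, V. P. Belavkin, O. G. Smolyanov, Hamilton--Jacobi--Bellman equations for quantum optimal feedback control, J. Opt. B 7 (2005), S237--S244.
\bibitem{Gu} M. Gubinelli, Controlling rough paths, J. Funct. Anal. 216 (2004), 86--140.
\bibitem{J92} M. R. James, Asymptotic analysis of nonlinear stochastic risk-sensitive control and differential games, Math. Control Signals Systems 5 (1992), 401--417.
\bibitem{J05} M. R. James, A quantum Langevin formulation of risk-sensitive optimal control, J. Opt. B 7 (2005), S198--S207.
\bibitem{JKN} D. A. Jekel, T. A. Kemp, E. A. Nikitopoulos, Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$, arXiv:2609.23948.
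\bibitem{LQZ} M. Ledoux, Z. Qian, T. Zhang, Large deviations and support theorem for diffusion processes via rough paths, Stochastic Process. Appl. 102 (2002), 265--283.
\bibitem{MS} S. J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990), 517--522.
\bibitem{PX} G. Pisier, Q. Xu, Non-commutative martingale inequalities, Comm. Math. Phys. 189 (1997), 667--698.
\bibitem{SW} G. Schl\"uchtermann, M. Wibmer, Pontryagin maximum principle in free probability theory, arXiv:2606.21778.
\bibitem{So} P. E. Souganidis, Approximation schemes for viscosity solutions of Hamilton--Jacobi equations, J. Differential Equations 59 (1985), 1--43.
\bibitem{WW1} P. Wang, S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.
\bibitem{WW2} P. Wang, S. Wang, Optimal control of quantum stochastic systems in fermion fields: The Pontryagin-type maximum principle (II), arXiv:2409.01684.
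\end{thebibliography}

\end{document}
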